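# The Rich Man's Threshold in Solvency Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a solvency game an investor chooses repeatedly among finitely many favorable gambles so as to minimize the probability of ruin. Berger, Kapur, Schulman and Vazirani proved that, among irreducible integer-valued gambles, one with strictly smallest Perron root $\lambda$ is the best choice above some threshold of wealth. We show that this threshold is $O\big(l^3\varepsilon^{-1}\log(2l/(\delta\lambda^l))\big)$. Here $l$ bounds the losses, $\delta\le1$ is a lower bound on the gap to the other gambles, and $\varepsilon$ measures how far the best gamble is from being reducible. The previous bound grew at least like $1/\delta$. Games with two gambles match ours up to an absolute constant when $l\ge3$, $\varepsilon$ is small and $\delta$ is polynomially small in $\varepsilon/l$. For bounded real payoffs, we show that a gamble eventually beats every finite set of rivals with larger Perron roots if and only if it is non-arithmetic. If it has a bounded density, the worst-case threshold over rivals in a fixed range has order $\delta^{-1/2}$. Finally, for rational games satisfying the original hypothesis and fixed $l$, we compute an exactly optimal strategy in time polynomial in the input length and $1/\varepsilon$.

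## 1. Introduction

Decision rules under uncertainty often become simple once the decision-maker is far from danger. To use such a rule one must know how far is far enough. We answer this question for the solvency games of Berger, Kapur, Schulman and Vazirani [4].

The model is as follows. A player with wealth $w>0$ picks an *action* B from a finite set $\mathcal A$. An action is a probability distribution, and a sample from it is added to the wealth. This is repeated, and the player is ruined if the wealth ever becomes $\le0$. The goal is to minimize the probability of ruin. If B is played forever, that probability decays like $\lambda_{\rm B}^w$, where $\lambda_{\rm B}\in(0,1)$ is the *Perron root* of B. The main theorem of [4] (Theorem 3.6 there) concerns integer-valued actions whose supports have gcd 1. It says that an action with strictly smallest Perron root is a *rich man's strategy*: optimal play uses it at every wealth above some threshold.

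A small example shows that the threshold cannot depend on the Perron roots alone. Write $q_j$ for the probability of payoff $j$, and take

$$\text{Action A: } q_{-2}=\tfrac15,\ q_{2}=\tfrac45\qquad\qquad\text{Action B: } q_{-2}=\tfrac16,\ q_{1}=\tfrac56 .$$

Then $\lambda_{\rm A}=0.5$ and $\lambda_{\rm B}\approx0.558$. Substitution in equation (3.1) below shows that the optimal ruin probabilities are $4^{-k}$ at wealth $2k-1$ and $4^{-k}(5+3(2/3)^k)/8$ at wealth $2k$. The only optimal action at even wealth is B, however rich the player. The reason is that A cannot change the parity of the wealth. A bound on the threshold must therefore measure how well A mixes residue classes.

**1.1. Motivation.** There are two reasons to want such a bound. The first is economic. The number $1/\ln(1/\lambda_{\rm B})$ is the Aumann–Serrano riskiness of B [1]. The threshold is thus the wealth above which this one index gives exactly the right advice to an investor who cares only about survival.

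The second is computational. Once the threshold is bounded, the game becomes a finite Markov decision process whose size is governed by that bound. The gap between two actions can be exponentially small in the length of their description, so it matters whether the bound depends on the gap or on its logarithm.

**1.2. Related work.** Appendix B of [4] states a bound on the threshold, with details omitted. It grows at least like the reciprocal of the gap, and it contains the $l$-th power of the reciprocal of a product of payoff probabilities. The same paper shows that a rich man's strategy can fail to exist when Perron roots tie, and it lists real payoffs as unexplored.

Guilmant, Luca, Mayr, Ouaknine and Worrell [10] show that, with ties, optimal play need not even be ultimately periodic. They also show that an optimal strategy is computable when it is unique or when gains are at most 1. For the untied case they quote the theorem of [4]. Brázdil, Brožek, Etessami and Kučera [5] approximate optimal values in the larger class of one-counter processes. Our concern is exact optimality.

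In actuarial mathematics, Gaier, Grandits and Schachermayer [9] and Hipp and Schmidli [11] study ruin under optimal investment in continuous time. The latter obtain Cramér–Lundberg asymptotics and convergence of the optimal control as the capital grows. The positive half of our Theorem 4.1 is a discrete-time relative of these results. Explicit rates are known for the linear renewal equation; see, e.g., Baxendale [2]. Our equation contains a minimum over actions and is not linear.

Some of our tools are borrowed. Deriving exponential decay from an energy inequality and a Poincaré inequality is the method of Saint-Venant's principle [13]. We obtain the Poincaré inequality from the periodicity lemma of Fine and Wilf [8]. The compactness argument in Theorem 4.1 is modeled on Feller's proof of the renewal theorem [7, Chapter XI].

**1.3. Results.** We consider three questions.

1. How large can the threshold be?
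2. Is there a rich man's strategy when payoffs are real numbers, and where does it begin?
3. Can the whole optimal strategy be computed quickly?

Suppose that payoffs are integers, losses are at most $l$, and an irreducible action A has the smallest Perron root $\lambda$. Theorem 3.3 shows that no action with gap at least $\delta\in(0,1]$ is optimal above

$$47\,\frac{l^3}{\varepsilon}\,\ln\frac{6l}{\delta\lambda^l}.$$

The gap is defined in Section 1.4, and the irreducibility constant $\varepsilon$ of A in (2.2). The bound needs no information about the number of rival actions, their gains or their irreducibility, and it allows ties. Theorem 3.4 shows that the order $l^3\varepsilon^{-1}\ln(1/\delta)$ is attained for all $l\ge3$, all $\varepsilon\le1/150$ and all $\delta$ below a fixed power of $\varepsilon/l$.

For bounded real payoffs, Theorem 4.1 determines exactly which actions are rich man's strategies in every game where they have the strictly smallest root. They are the non-arithmetic ones. Theorem 4.2 shows that for a fixed action with bounded density, and rivals in a fixed range, the worst-case threshold is $\Theta(\delta^{-1/2})$.

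Theorem 5.1 treats rational integer games with fixed $l$ in which an irreducible action has the strictly smallest root. It computes an optimal strategy in time polynomial in the input length and $1/\varepsilon$.

**1.4. Notation and terminology.** Every action B is a distribution on $\mathbb R$ with bounded support, positive mean and positive probability of a loss. We write $Y^{\rm B}$ for a sample from it, and set

$$E^{\rm B}_w(f):=\mathbf E f(w+Y^{\rm B}),\qquad q^{\rm B}(z):=\mathbf E z^{Y^{\rm B}}-1 .$$

The function $t\mapsto q^{\rm B}(e^t)$ is strictly convex. Its zeros are $0$ and $\ln\lambda_{\rm B}<0$, and this defines the Perron root.

Throughout, A denotes an action of the game with smallest Perron root, $\lambda:=\lambda_{\rm A}$, and $l$ is an upper bound on all losses. The *gap* of B is $\delta_{\rm B}:=q^{\rm B}(\lambda)\ge0$. It is positive exactly when $\lambda_{\rm B}>\lambda$.

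In an *integer game* all payoffs, all wealths and $l$ are integers, and $q_j^{\rm B}:=\Pr[Y^{\rm B}=j]$. An integer action is *irreducible* if its support has gcd 1. A real action is *arithmetic* if its support lies in $h\mathbb Z$ for some $h>0$.

Let $p(w)$ be the infimum of the ruin probability from $w$ over all strategies, with $p(w)=1$ for $w\le0$. Action B is *optimal at* $w>0$ if $E^{\rm B}_w(p)=p(w)$. The *threshold* of the game is the infimum of those $M\ge0$ such that A is optimal at every $w>M$; in an integer game $M$ ranges over integers.

**1.5. Structure of the paper.** Section 2 proves a Poincaré inequality for a single action. Section 3 gives the upper and lower bounds for integer games. Section 4 treats real payoffs, and Section 5 gives the algorithm.

## 2. Pure strategies

In this section A is an integer action. Start the random walk $(X_t)$ with steps A at $0$. For $1\le j\le l$, let $\alpha_j$ be the probability that it ever becomes negative and first does so at $-j$.

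Let $\zeta$ be a complex zero of $q^{\rm A}$ with $0<|\zeta|<1$. Stopped when the walk first becomes negative, $\zeta^{X_t}$ is a bounded martingale. It tends to $0$ if the walk is never stopped. Hence

$$\sum_{j=1}^l\alpha_j\zeta^{-j}=1. \tag{2.1}$$

This applies in particular to $\lambda$, and comparing moduli shows that $|\zeta|\le\lambda$.

The *tilted law* $\nu_j:=q_j^{\rm A}\lambda^j$ is a probability distribution. Its mean is negative, and we denote it by $-\mu$. The walk with steps $\nu$ first becomes negative at $-j$ with probability $\beta_j:=\alpha_j\lambda^{-j}$, and $\sum_j\beta_j=1$. The *irreducibility constant* of A is

$$\varepsilon:=\min_{n\ge2}\ \sum_{j:\ n\nmid j}\nu_j\ \le 1. \tag{2.2}$$

It is positive exactly when A is irreducible, which we now assume. If the possible losses of A have gcd 1, then $\varepsilon$ is at least the smallest of their probabilities. In all cases $\varepsilon\ge q^{\rm A}_{-1}$.

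**Lemma 2.1.** *For every $n\ge2$ we have $\sum_{j:\,n\nmid j}\beta_j\ge\varepsilon/2$.*

*Proof.* The Wiener–Hopf factorization [7, XII.3] states that

$$1-\sum_j\nu_jz^j=\Big(1-\sum_{j\ge0}\gamma_jz^j\Big)\Big(1-\sum_{j\ge1}\beta_jz^{-j}\Big),$$

where $\gamma$, the law of the first weak ascending ladder height, is nonnegative and has total mass at most 1. Reduce the identity modulo $z^n-1$ and take the $\ell^1$ norm of the coefficients, which is submultiplicative. The left side has norm $2\sum_{n\nmid j}\nu_j\ge2\varepsilon$. The first factor on the right has norm at most $2$, and the second has norm $2\sum_{n\nmid j}\beta_j$. □

**Lemma 2.2.** *Let $I$ consist of $2l$ consecutive integers, and let $f:I\to\mathbb R$ vanish somewhere. Then*

$$\sum_{x\in I}f(x)^2\le\frac{8l^2}{\varepsilon}\,D,\qquad\text{where}\quad D:=\sum_{\substack{x,y\in I\\ 0<y-x\le l}}\beta_{y-x}\big(f(y)-f(x)\big)^2 .$$

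*Proof.* Give the pair $x<y$ weight $\beta_{y-x}$. We first show that the pairs separated by a nonempty proper subset $U\subset I$ have total weight at least $\varepsilon/2$.

Let $J$ be the set of $j\in\{1,\dots,l\}$ such that $U$ separates no pair at distance $j$. Each $j\in J$ is a period of the indicator word of $U$, which has length $2l$. By the lemma of Fine and Wilf [8], a word with periods $a,b$ and length at least $a+b-\gcd(a,b)$ has period $\gcd(a,b)$. So if $J$ is nonempty, $\gcd J$ is a period. The word is not constant, and therefore $J\subset n\mathbb Z$ for some $n\ge2$. The separated weight is at least $\sum_{j\notin J}\beta_j$, which is at least $\varepsilon/2$ by Lemma 2.1.

Now let $t_0<\dots<t_k$ be the values of $f$, so that $k<2l$. A pair with values $t_a<t_b$ is separated by $\{f\ge t_i\}$ exactly when $a<i\le b$. Also $(t_b-t_a)^2\ge\sum_{a<i\le b}(t_i-t_{i-1})^2$. Hence

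$$D\ge\frac\varepsilon2\sum_{i=1}^k(t_i-t_{i-1})^2\ge\frac{\varepsilon}{4l}(t_k-t_0)^2 .$$

Since $f$ vanishes somewhere, $\sum_I f^2\le2l(t_k-t_0)^2$. □

## 3. Optimal strategies

The first two statements below hold for integer and real games alike. We begin with standard material; compare [4, Section 3] and [10, Section 2].

**Fact 3.1.** *The function $p$ is nonincreasing and satisfies*

$$p(w)=\min_{{\rm B}\in\mathcal A}E^{\rm B}_w(p),\qquad w>0. \tag{3.1}$$

*A strategy that depends only on current wealth is optimal if and only if it picks an optimal action at every wealth. Any bounded measurable solution of (3.1) that equals 1 for $w\le0$ and tends to 0 at infinity equals $p$. The same holds on any lattice $h\mathbb Z$ containing all payoffs.*

*Proof.* The optimal probabilities of ruin within $n$ rounds are nonincreasing in $w$. As $n\to\infty$ they increase to a solution $p_\infty\le p$ of (3.1). Under a strategy that picks minimizers for $p_\infty$, the process $p_\infty(X_t)$ is a nonnegative martingale, so the ruin probability is at most $p_\infty$. Thus $p_\infty=p$ and such a strategy is optimal. Conversely, conditioning on the first round shows that an optimal strategy picks minimizers.

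The drifts are positive and the steps are bounded. Hence, under any strategy, almost surely the player is either ruined or has wealth tending to infinity. For a solution $v$ as in the statement, $v(X_t)$ therefore converges to the indicator of ruin. It is a submartingale under every strategy and a martingale under one that picks minimizers for $v$. So $v=p$. □

From now on we work with

$$u(w):=\lambda^{-w}p(w).$$

For $W\ge0$, let $m(W)$ and $\bar m(W)$ be the infimum and supremum of $u$ over the *window* $(W-l,W]$.

**Lemma 3.2.** *For all $w>W-l$ we have $m(W)\le u(w)\le\bar m(W)$. In particular, $m$ is nondecreasing, $\bar m$ is nonincreasing, and $\lambda^l\le u\le1$ on $(-l,\infty)$. In an integer game, moreover,*

$$u(w)\le\sum_{j=1}^l\beta_j\,u(w-j),\qquad w\ge1. \tag{3.2}$$

*Proof.* Start at $w>W$, and let $\sigma$ be the first time the wealth is at most $W$. All gaps are nonnegative, so $\lambda^{X_{t\wedge\sigma}}$ is a bounded submartingale under every strategy. It is a martingale if A is always played. On $\{\sigma=\infty\}$ it tends to 0. Optimal play therefore gives

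$$p(w)=\mathbf E[p(X_\sigma);\sigma<\infty]\ge m(W)\,\mathbf E[\lambda^{X_\sigma};\sigma<\infty]\ge m(W)\lambda^w .$$

Playing A until time $\sigma$ and optimally afterwards gives

$$p(w)\le\mathbf E^{\rm A}[p(X_\sigma);\sigma<\infty]\le\bar m(W)\lambda^w .$$

Taking $W=0$ gives $\lambda^l\le u\le 1$. The first inequality of the last display, with $W=w-1$, is (3.2). □

**3.1. Size of the threshold.** For the rest of this section all games are integer games. Our main result is the following.

**Theorem 3.3.** *Let all losses be at most $l$, and let A be an irreducible action whose Perron root $\lambda$ is smallest, with ties allowed. Let $\varepsilon$ be its irreducibility constant.*

*(a) There is $c\in[\lambda^l,1]$ such that, for all $w\ge0$,*

$$\big|\lambda^{-w}p(w)-c\big|\le2l\exp\Big(-\frac{\varepsilon w}{46\,l^3}\Big).$$

*(b) For $0<\delta\le1$, no action with gap at least $\delta$ is optimal at any wealth*

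$$w>47\,\frac{l^3}{\varepsilon}\ln\frac{6l}{\delta\lambda^l}.$$

*In particular, if every action other than A has gap at least $\delta$, then A is the only optimal action at all such $w$.*

One might suspect that the cube, the factor $1/\varepsilon$ or the logarithm comes from the method. The next theorem shows that all three are needed simultaneously.

**Theorem 3.4.** *(a) Fix an irreducible action A and a zero $\zeta$ of $q^{\rm A}$ with $0<|\zeta|<\lambda$. For all small $\delta>0$ there is an irreducible action B, with gap $\delta$ and the same largest loss as A, such that the threshold of $\{\rm A,B\}$ is at least*

$$\Big(\frac12-o(1)\Big)\frac{\ln(1/\delta)}{\ln(\lambda/|\zeta|)}\qquad(\delta\to0).$$

*(b) There are absolute constants $c_0,C_0>0$ with the following property. Let $l\ge3$, $0<\varepsilon\le1/150$ and $0<\delta\le(\varepsilon/l)^{C_0}$. Then there are irreducible actions A and B with payoffs in $[-l,l]$ such that A has irreducibility constant $\varepsilon$ and $\lambda^l>1/6$, B has gap $\delta$, and the threshold of $\{\rm A,B\}$ is at least $c_0\,l^3\varepsilon^{-1}\ln(1/\delta)$.*

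*Remark 3.5.* A zero $\zeta$ as in (a) exists whenever A can lose 2 or more [4, Lemma 2.1 and Appendix A]. So for every such action the worst-case threshold, over rivals with a fixed bound on losses, is $\Theta(\log(1/\delta))$. For the games in (b), the bound of Theorem 3.3 is $O(l^3\varepsilon^{-1}\ln(1/\delta))$, so the two bounds agree up to an absolute constant.

*Proof of Theorem 3.3:* Let $c:=\lim_{W\to\infty}m(W)=\liminf_{w\to\infty}u(w)$, and put $f:=\max(u-c,0)$. Then $0\le f\le1$ on $(-l,\infty)$. Since $m(W)\le c$, the function $f$ has a zero in every window. By convexity, $f$ also satisfies (3.2). These properties give exponential decay of $f$, as we now show.

Let $\bar\beta_i:=\sum_{j>i}\beta_j$, so that $\bar\beta_0=1$. For a sequence $g$ and $W\ge0$, put $[g](W):=\sum_{i=0}^{l-1}\bar\beta_i\,g(W-i)$. Then

$$[g](w-1)-[g](w)=\sum_j\beta_j\,g(w-j)-g(w),\qquad w\ge1. \tag{3.3}$$

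Let $H:=[f^2]$. Since $f\ge0$ satisfies (3.2), for $w\ge1$ we have

$$\sum_j\beta_j\big(f(w)-f(w-j)\big)^2\le\sum_j\beta_jf(w-j)^2-f(w)^2=H(w-1)-H(w).$$

Thus $H$ is nonincreasing, and the sum of the left side over $w>W$ is at most $H(W)$. Split $\{W+1,W+2,\dots\}$ into blocks of length $2l$ and apply Lemma 2.2 to each. This gives

$$\sum_{w>W}f(w)^2\le\frac{8l^2}{\varepsilon}H(W).$$

For any integer $t\ge1$ it follows that

$$t\,H(W+l+t-1)\le\sum_{V=W+l}^{W+l+t-1}H(V)\le l\sum_{w>W}f(w)^2\le\frac{8l^3}{\varepsilon}H(W).$$

Take $t=\lceil8e\,l^3/\varepsilon\rceil$. Then $T:=l+t-1\le23\,l^3/\varepsilon$, and $H(W+T)\le H(W)/e$. As $H(0)\le l$,

$$H(w)\le e\,l\exp\Big(-\frac{\varepsilon w}{23\,l^3}\Big). \tag{3.4}$$

Now $u(w)-c\le f(w)\le\sqrt{H(w)}$. In particular $u(w)\to c$. By (3.2) and (3.3) the sequence $[u-c]$ is nonincreasing. It tends to 0, so it is nonnegative. By Cauchy–Schwarz,

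$$c-u(w)\le\sum_{i=1}^{l-1}\bar\beta_i\,f(w-i)\le\sqrt{l\,H(w)} .$$

Together with (3.4), these two estimates prove (a).

For (b), let $L:=l^3\varepsilon^{-1}\ln(6l/(\delta\lambda^l))\ge l$, and let $w>47L$. Then $w-l>46L$. By (a), there is $\eta<\delta\lambda^l/3\le\delta c/3$ with $|u(x)-c|\le\eta$ for all $x\ge w-l$. If $\delta_{\rm B}\ge\delta$, then

$$\lambda^{-w}E^{\rm B}_w(p)=\sum_jq^{\rm B}_j\lambda^ju(w+j)\ge(1+\delta)(c-\eta)>c+\eta\ge u(w).$$

So B is not optimal at $w$. □

For the lower bounds we perturb A by an amount $s$ in a direction that changes the gap only by order $s^2$. The perturbed action remains useful until the oscillation of $u$ has fallen to order $s$.

**Lemma 3.6.** *Let A be irreducible, with largest loss $l$ and largest gain $r$. Let $0<s\le\min(1-\lambda,\nu_r/2)$. There is an irreducible action B with payoffs in $[-l,r+1]$, largest loss $l$ and gap $s^2(1-\lambda)$ that has the following property. If $M$ is the threshold of $\{\rm A,B\}$ and $W:=M+r+2l$, then every zero $\zeta\ne\lambda$ of $q^{\rm A}$ with $0<|\zeta|<1$ satisfies*

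$$(1-\lambda)\,|\zeta/\lambda|^{W}\le4sl\,(l+W/\mu). \tag{3.5}$$

*Proof.* Put $\theta:=(1+s)\lambda<1$, and define B by

$$q^{\rm B}(z):=q^{\rm A}(z)+s\lambda^{-r}z^{r-1}(1-z)(\theta-z).$$

This moves mass $s\lambda^{-r}(1+\theta)<q^{\rm A}_r$ from the payoff $r$ to the payoffs $r\pm1$, and it increases the mean. So B is an irreducible action, and $q^{\rm B}(\lambda)=s^2(1-\lambda)$. With $h(x):=\theta p(x)-p(x+1)$, we have

$$E^{\rm B}_w(p)-E^{\rm A}_w(p)=s\lambda^{-r}\big(h(w+r-1)-h(w+r)\big). \tag{3.6}$$

*Step 1: $u$ is nearly constant beyond the threshold.* The left side of (3.6) is nonnegative for $w>M$. So $h$ is nonincreasing on $x\ge M+r$. It tends to 0, hence is nonnegative there, which gives

$$u(x+1)\le(1+s)u(x)\le u(x)+s,\qquad x\ge M+r .$$

Let $c=\lim u$. By Lemma 3.2, every window contains a point where $u\le c$ and a point where $u\ge c$. For $x\in(W-l,W]$, compare $x$ with a point of the first kind in $(x-l,x]$ and with one of the second kind in $[x,x+l)$. We obtain

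$$|u(x)-c|\le ls,\qquad W-l<x\le W. \tag{3.7}$$

*Step 2: (3.2) is nearly an equality.* For $w\ge1$ let

$$d(w):=\sum_j\nu_ju(w+j)-u(w)=\lambda^{-w}\big(E_w^{\rm A}(p)-p(w)\big).$$

This vanishes if A is optimal at $w$. Otherwise B is optimal, and keeping only the negative terms in (3.6) gives $d(w)\le s(1+\theta)u(w+r)$. So $0\le d\le2s$.

Run the walk with steps $\nu$ from $w$ until the first time $\sigma$ that it is below $w$. Wald's identity gives $\mathbf E\sigma\le l/\mu$. Therefore

$$0\le\sum_j\beta_ju(w-j)-u(w)=\mathbf E\sum_{t<\sigma}d(X_t)\le2sl/\mu. \tag{3.8}$$

*Step 3: following the zero $\zeta$.* Let $\omega:=\zeta/\lambda$, so that $|\omega|\le1$ and $\omega\ne1$. Put $b_i:=\omega^i-\sum_{j=1}^i\beta_j\omega^{i-j}$ for $0\le i\le l$. Then $b_0=1$, $b_i=\omega b_{i-1}-\beta_i$ and $|b_i|\le2$. Also $b_l=0$ by (2.1). For a sequence $g$ define $\Phi_g(w):=\sum_{i=0}^{l-1}b_i\,g(w-i)$. Then

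$$\Phi_g(w)-\omega\Phi_g(w-1)=g(w)-\sum_j\beta_jg(w-j). \tag{3.9}$$

Taking $g\equiv1$ shows that $\sum_i b_i=0$. So (3.7) gives $|\Phi_u(W)|\le2l^2s$.

Taking $g(w)=\lambda^{-w}$, which agrees with $u$ for $w\le0$, gives

$$(1-\zeta)\Phi_u(0)=1-\sum_j\beta_j\lambda^j\ge1-\lambda .$$

So $|\Phi_u(0)|\ge(1-\lambda)/2$.

Finally, take $g=u$ in (3.9) for $w=1,\dots,W$ and use (3.8). This gives

$$|\Phi_u(W)|\ge|\omega|^W(1-\lambda)/2-2slW/\mu .$$

The two bounds on $|\Phi_u(W)|$ imply (3.5). □

*Proof of Theorem 3.4:* In both parts we apply Lemma 3.6 with $s=\sqrt{\delta/(1-\lambda)}$. For fixed A, inequality (3.5) reads $|\zeta/\lambda|^W=O(W\sqrt\delta)$, and (a) follows.

For (b), let $n:=l-1\ge2$. We specify the tilted law first, through

$$Q(z):=z^{-n}\Big(\frac34-\varepsilon+\frac\varepsilon2\big(z+z^{-1}\big)\Big)+\frac{z^n}4-1 .$$

For $k\in\{0,1\}$,

$$e^t\,Q\big(e^{(t+2\pi ik)/n}\big)=\frac14(e^t-1)(e^t-3)+\varepsilon\Big(\cosh\frac{t+2\pi ik}{n}-1\Big). \tag{3.10}$$

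For $k=0$ this is negative at $t=\ln2$ and positive at $t=\ln3$. So there is $\lambda\in(0,1)$ with $Q(1/\lambda)=0$ and $2<\lambda^{-n}<3$.

Define A by $q^{\rm A}(z):=Q(z/\lambda)$. Since $q^{\rm A}(1)=q^{\rm A}(\lambda)=0$, this is a probability distribution with positive mean and Perron root $\lambda$. Its tilted law is given by the coefficients of $Q+1$. Hence

$$r=n,\qquad\nu_r=\tfrac14,\qquad\mu=\tfrac n2,\qquad\lambda^l>3^{-3/2}>\tfrac16,\qquad1-\lambda\ge\tfrac1{2n}.$$

The sum in (2.2) equals $\varepsilon$ for moduli dividing $n$, and is at least $1-\varepsilon$ for all others. So the irreducibility constant is $\varepsilon$.

Now take $k=1$ and consider the circle $|t|=\rho:=150\varepsilon/n^2\le1/4$. There $|e^t-1|\ge0.86\rho$ and $|e^t-3|\ge1.7$. So the first term on the right of (3.10) has modulus greater than $\rho/3=50\varepsilon/n^2$. The second has modulus at most

$$\varepsilon\big(\cosh(6.54/n)-1\big)\le4\varepsilon(\cosh3.27-1)/n^2<50\varepsilon/n^2 .$$

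By Rouché's theorem, (3.10) has a zero $t$ with $|t|<\rho$. Then $\zeta:=\lambda e^{(t+2\pi i)/n}$ is a zero of $q^{\rm A}$. It differs from $\lambda$, and it satisfies $|\zeta|^n\le e^{1/4}/2<1$ and

$$|\zeta/\lambda|\ge\exp(-150\varepsilon/n^3).$$

For $C_0$ large enough, $s\le\sqrt{2n\delta}$ meets the hypothesis of Lemma 3.6. Suppose that $W\le W_0:=n^3\ln(1/\delta)/(600\varepsilon)$. Then $|\zeta/\lambda|^W\ge\delta^{1/4}$, and (3.5) gives

$$1\le C\,l^5\varepsilon^{-1}\delta^{1/4}\ln(1/\delta)$$

with an absolute constant $C$. For $C_0$ large enough this is false, and also $W_0\ge6l$. Hence $M\ge W_0-3l\ge W_0/2$. □

## 4. Real payoffs

We now allow real payoffs and real wealth. In this section $l$ bounds all payoffs in absolute value. The tilted law is $\nu(dy):=\lambda^y\Pr[Y^{\rm A}\in dy]$. By (3.1),

$$d(w):=\int u(w+y)\,\nu(dy)-u(w)\ge0,\qquad w>0, \tag{4.1}$$

with equality exactly where A is optimal.

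**Theorem 4.1.** *Let A be an action.*

*(a) If A is non-arithmetic, then in every game in which it has the strictly smallest Perron root, it is the only optimal action at all sufficiently large wealths.*

*(b) If A is arithmetic, then there is an action B with a larger Perron root that is the only optimal action of $\{\rm A,B\}$ at arbitrarily large wealths.*

A density might be expected to mix better than any integer action, and so to give a smaller threshold. In the worst case the threshold is exponentially larger.

**Theorem 4.2.** *Fix $l$ and an action A with payoffs in $[-l,l]$.*

*(a) Suppose that A has a nonzero absolutely continuous part. There is $C=C({\rm A},l)$ such that the following holds for $0<\delta\le1$. In every game with payoffs in $[-l,l]$ whose actions other than A have gap at least $\delta$, A is the only optimal action at all $w>C\delta^{-1/2}$.*

*(b) Suppose that A has a bounded density. There is $c=c({\rm A},l)>0$ such that, for all small $\delta$, some action B with payoffs $\pm l$ and gap $\delta$ is the only optimal action of $\{\rm A,B\}$ at a wealth exceeding $c\,\delta^{-1/2}$.*

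*Proof of Theorem 4.1:* (a) Since $0\le u\le1$, we have $\big|\int_0^W(u(w+y)-u(w))\,dw\big|\le|y|$ for $|y|\le l$. So $\int_0^\infty d(w)\,dw\le l$.

Suppose that some ${\rm B}\ne{\rm A}$ is optimal at wealths $w_n\to\infty$. The functions $x\mapsto\lambda^xu(w_n+x)$ are nonincreasing. By Helly's selection theorem we may assume that $u(w_n+x)\to v(x)$ for every real $x$, where $\lambda^l\le v\le1$. Dominated convergence and the integrability of $d$ give

$$v(x)=\int v(x+y)\,\nu(dy)\quad\text{for almost every }x .$$

By the Choquet–Deny theorem [6], every bounded continuous solution of this equation is constant when $\nu$ is non-arithmetic. Applying it to mollifications of $v$ shows that $v$ equals a constant $c>0$ almost everywhere. Since $\lambda^xv(x)$ is monotone, $v\equiv c$ everywhere.

Passing to the limit in $u(w_n)=\mathbf E\big[\lambda^{Y^{\rm B}}u(w_n+Y^{\rm B})\big]$ gives $c=(1+\delta_{\rm B})c$. This contradicts $\delta_{\rm B}>0$. As $\mathcal A$ is finite, (a) follows.

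(b) After rescaling, A is an irreducible integer action. Then $-1$ is a sum of payoffs of A, and taking the gains first shows that $\alpha_1>0$. Let $a(x)$ be the ruin probability from the integer $x$ when only A is played. For $x\ge1$,

$$a(x-1)-a(x)\ge\alpha_1^{x-1}\Big(1-\sum_j\alpha_j\Big)>0 .$$

Also $a(x)/a(x-1)\to\lambda$, by Theorem 3.3(a) for the game $\{\rm A\}$. So we can choose $\gamma\in(0,1)$ with

$$\gamma^2>\sup_{x\ge1}a(x)/a(x-1)\ge\lambda .$$

Let C be the distribution giving $-\frac12$ with probability $\gamma$ and $\frac12$ otherwise. Let B be the mixture $\theta{\rm A}+(1-\theta){\rm C}$, with $\theta<1$ so close to 1 that B has positive mean. Its gap is positive because $\gamma\lambda^{-1/2}>1$.

For integer $x$, let $T$ be the ruin time under A from $x$, with $T=0$ if $x\le0$. Define

$$k(x):=\gamma a(x)+(1-\gamma)a(x+1),\qquad g(x):=(1-k(0))\,\mathbf E_x\big[\theta^T;\,T<\infty,\ X_T=0\big].$$

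For $x\ge1$ we have $E^{\rm A}_x(k)=k(x)$ and $\theta E^{\rm A}_x(g)=g(x)$. Moreover $g(x)>0$, because $\alpha_1>0$. Define $v$ on $\frac12\mathbb Z$ by

$$v(x-\tfrac12):=a(x),\qquad v(x):=k(x)+g(x).$$

It equals 1 at nonpositive points and tends to 0 at infinity.

At an integer $x\ge1$ we have $E^{\rm C}_x(v)=k(x)$ and $E^{\rm A}_x(v)=k(x)+g(x)/\theta$. Hence $E^{\rm B}_x(v)=v(x)<E^{\rm A}_x(v)$.

At $w=x-\frac12$ with $x\ge1$, we have $E^{\rm A}_w(v)=v(w)$ and

$$E^{\rm C}_w(v)\ge\gamma v(x-1)\ge\gamma^2a(x-1)\ge v(w).$$

So $v$ solves (3.1), and $v=p$ on $\frac12\mathbb Z$ by Fact 3.1. Thus B is the only optimal action at every positive integer. □

*Proof of Theorem 4.2:* (a) Choose a measurable $\phi:[-l,l]\to[0,1]$ with $\nu(dy)\ge\phi(y)\,dy$ and $\theta:=\int\phi>0$. The function $\phi*\phi$ is continuous and not identically zero. Taking further convolution powers, we find $N$, $\kappa>0$ and an interval $J=[a,a+4l]\subset[-Nl,Nl]$ on which $\nu^{*N}$ dominates $\kappa$ times Lebesgue measure.

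Fix $W\ge0$ and set

$$V:=W+(2N+2)l,\qquad I:=(V-l,V+2l],\qquad W':=W+(3N+4)l .$$

Put $o:=\bar m(W)-m(W)$, $o':=\bar m(W')-m(W')$ and $\Delta:=o-o'$. By Lemma 3.2, $\Delta$ is at least each of $\bar m(W)-\bar m(W')$ and $m(W')-m(W)$. Let

$$Z:=\int_I\big(\bar m(W)-u(x)\big)\,dx ,$$

whose integrand is nonnegative.

Every $x$ in the window ending at $V-l-a$ satisfies $W+Nl<x\le W'$ and $x+J\supset I$. Iterating (4.1) $N$ times gives $u(x)\le\bar m(W)-\kappa Z$ on this window. Hence $\bar m(W')\le\bar m(W)-\kappa Z$, and so

$$Z\le\Delta/\kappa. \tag{4.2}$$

Given $\eta>0$, choose $w\in(V,V+l]$ with $u(w)\le m(V+l)+\eta\le m(W')+\eta$. We use this point in two ways.

First, $p$ is nonincreasing, so for $0\le t\le l$ we have $u(w+t)\le\lambda^{-t}u(w)\le u(w)+\Lambda t$, where $\Lambda:=\lambda^{-l}/l$. Since $o'/\Lambda\le l$, integration over $t$ gives

$$Z\ge\max(o'-\eta,0)^2/(2\Lambda).$$

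Second, consider an optimal action at $w$. If it is not A, then $u(w)\ge(1+\delta)m(W)\ge m(W)+\delta\lambda^l$. If it is A, then

$$u(w)-m(W)\ge\int\phi(y)\big(u(w+y)-m(W)\big)\,dy\ge\theta o-Z .$$

In either case $\Delta+\eta\ge\min(\delta\lambda^l,\ \theta o-Z)$.

Let $\eta\to0$ and use (4.2). For some $c_1\in(0,1]$ depending only on A and $l$,

$$\Delta\ge c_1o'^2\qquad\text{and}\qquad\Delta\ge c_1\min(\delta\lambda^l,o). \tag{4.3}$$

Call the passage from $W$ to $W'$ a stage, and start at $W=0$, where $o\le1$. By the first inequality, $1/o$ grows by at least $c_1/2$ in each stage, unless $o$ reaches 0. So $o\le\sqrt\delta$ after $O(\delta^{-1/2})$ stages. By the second, $o<\delta\lambda^l$ after $O(\delta^{-1/2})$ more. For this value of $W$, every $w>W$ and every ${\rm B}\ne{\rm A}$,

$$\lambda^{-w}E^{\rm B}_w(p)\ge(1+\delta)m(W)>\bar m(W)\ge u(w).$$

(b) Constants in this part depend only on A and $l$. Let $\xi:=\lambda^l$. Let B lose $l$ with probability $b$ and gain $l$ otherwise, where $b/\xi+(1-b)\xi=1+\delta$. Then $b=\xi/(1+\xi)+O(\delta)$, so for small $\delta$ this is an action with gap $\delta$.

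Let $k:=\lfloor c_2\delta^{-1/2}\rfloor$, with $c_2\le1$ to be chosen, and let $w:=kl+\delta$. Always playing B shows that $p(w)\le(b/(1-b))^{k+1}$. For small $\delta$, therefore,

$$u(w)\le\xi\,(1+O(\delta))^{k+1}\lambda^{-\delta}\le\xi+C_1k\delta. \tag{4.4}$$

Suppose that A is optimal at $w$, and take an optimal strategy that uses it there. Consider the chain started at $w$ whose step from $x>0$ has the law of the action chosen at $x$, reweighted by $\lambda^y$ and normalized. Stop it at the first time $T$ that it is nonpositive. The normalizing constants are $1$ and $1+\delta$, so $u(X_{t\wedge T})$ is a bounded supermartingale. Both step laws have negative means, bounded away from zero for small $\delta$. Hence $\mathbf ET\le C_2k$.

Let $\langle x\rangle\in(0,l]$ denote the residue of $x$ modulo $l$. Then $u(X_T)=\xi\lambda^{-\langle X_T\rangle}$. A step of B preserves the residue. If $K$ bounds the density of $\nu$, a step of A produces a residue at most $y$ with conditional probability at most $2Ky$. The first step uses A, so $\langle X_T\rangle$ is the residue produced by some step of A. With $y:=1/(4KC_2k)$,

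$$\Pr[\langle X_T\rangle\le y]\le2Ky\,\mathbf ET\le\tfrac12 .$$

Thus $u(w)\ge\mathbf Eu(X_T)\ge\xi+c_3/k$ for a constant $c_3>0$. This contradicts (4.4) once $c_2^2<c_3/C_1$. □

## 5. Algorithms for determining optimal strategies

We return to integer games. The input lists, in binary, the rational probabilities of all payoffs from $-l$ to the largest gain $r$. Let $N$ be its length. The reduction to a finite linear program is due to [4, Section 4.1 and Appendix C]. Theorem 3.3 is what bounds its size.

**Theorem 5.1.** *Fix $l$. Given a rational integer game with losses at most $l$ in which an irreducible action A has the strictly smallest Perron root, one can compute an optimal strategy in time polynomial in $N$ and $1/\varepsilon$. The output is a number $M$ and a table of optimal actions for $1\le w\le M$. Above $M$ the strategy plays A.*

*Proof.* We use standard polynomial-time arithmetic with algebraic numbers [12]. Compute and compare the Perron roots to find A. Let $l_{\rm A}$ be its largest loss. From $\nu_{-l_{\rm A}}\le1$ we get $\lambda\ge q^{\rm A}_{-l_{\rm A}}$, so $\ln(1/\lambda)=O(N)$. The gaps of the other actions are nonzero algebraic numbers of polynomially bounded degree and logarithmic height. By Liouville's inequality they are at least $\exp(-N^{O(1)})$. Theorem 3.3 thus yields an explicit integer $M\le N^{O(1)}/\varepsilon$ above which A is optimal.

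The roots of $z^{l_{\rm A}}-\sum_j\alpha_jz^{l_{\rm A}-j}$ are the $l_{\rm A}$ zeros of $q^{\rm A}$ in the open unit disk [4, Appendix A]. So the $\alpha_j$ lie in a number field of degree at most $(l+r)^l$. For fixed $l$ they can be computed exactly in polynomial time.

Set $x(w)=1$ for $w\le0$, and maximize $\sum_{w=1}^{M+r}x(w)$ subject to

$$x(w)\le E^{\rm B}_w(x)\quad(1\le w\le M,\ {\rm B}\in\mathcal A),\qquad x(w)=\sum_j\alpha_jx(w-j)\quad(M<w\le M+r).$$

The function $p$ is feasible. We claim that every feasible $x$ satisfies $x\le p$. Otherwise $x-p$ has a positive maximum; take the largest $w$ attaining it. If $w>M$, the equality constraint contradicts $\sum_j\alpha_j<1$. If $w\le M$, take B optimal at $w$. Then $(x-p)(w)\le E^{\rm B}_w(x-p)$, which is impossible because B gains with positive probability.

So $p$ is the unique optimal solution. Linear programs over a real number field can be solved exactly in time polynomial in their size and the degree of the field [3]. It remains to choose a minimizer in (3.1) for each $w\le M$. □

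## 6. Discussion

The threshold is governed by how quickly the best action can find the wealths at which $u$ is smallest. On the integers every window contains such a wealth, and $u$ flattens exponentially fast. On the real line a rival can keep these wealths confined to very short intervals, which an action with a density rarely hits. This is the source of the change from $\log(1/\delta)$ to $\delta^{-1/2}$.

Several questions remain. For singular non-arithmetic actions, such as one with payoffs $-1$ and $\sqrt2$, Theorem 4.1 gives a finite threshold but no bound. We expect the answer to depend on Diophantine properties of the payoffs. When Perron roots tie, Theorem 3.3 removes the other actions from play but does not choose among the tied ones, where optimal play can be aperiodic [10]. Finally, Theorem 5.1 fixes $l$ only to control the degree of a number field. We do not know whether that restriction is necessary.
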